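# Energy, random weights and excluded minors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Give the elements of a clutter independent, exponentially distributed weights. Lovász showed that if the clutter is ideal, then the expected minimum weight of a member is at least the energy, a convex quadratic minimum which for the paths of a graph is the effective resistance. We show that a single family of minors governs how far this bound can be from the truth.

Suppose that an ideal clutter has $n\ge 2$ elements and that its largest matching minor has $k\ge1$ edges. Then the expected minimum is at most $O(k\log n)$ times the energy for all choices of the means, and at least $\Omega(\sqrt k)$ times the energy for some choice. Hence in a minor-closed class of ideal clutters the worst ratio is either $O(\log n)$ or $\Omega(\sqrt n)$. The order $k\log n$ is attained by cuts in directed graphs, and the upper bound fails without idealness. For the two inequalities of Lyons, Pemantle and Peres the logarithm disappears. The ratio is at most $2k$ for shortest paths, which is best possible, and at most $128k$ for maximum flows in undirected graphs.

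## 1 Introduction

Consider a graph with two terminals $s$ and $t$, whose edges carry independent exponential variables $W_i$ with means $w_i$. Lyons, Pemantle and Peres [13] proved two inequalities. If the $W_i$ are lengths, then the expected distance from $s$ to $t$ is at least the effective resistance, computed with resistances $w_i$. If they are capacities, then the expected maximum flow is at least the effective conductance, computed with conductances $w_i$. For flows from the root of a tree to its leaves, they showed that the second bound is within a factor of 2 of the truth.

Lovász [12] found the polyhedral reason for these inequalities. For a clutter $\mathcal H$, let $D(\mathcal H)$ be the set of vectors that dominate a convex combination of members of $\mathcal H$, and put

$$\mathcal L(\mathcal H,W)=\min_{A\in\mathcal H}\sum_{i\in A}W_i,\qquad \mathcal E(\mathcal H,w)=\min\Big\{\sum_i w_ix_i^2:\ x\in D(\mathcal H)\Big\}.$$

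The second quantity is the *energy*. He proved that

$$\mathsf E\,\mathcal L(\mathcal H,W)\ \ge\ \mathcal E(\mathcal H,w) \tag{1}$$

for every ideal clutter. This covers paths, cuts, arborescences, $T$-joins, $T$-cuts and many other structures. His examples show that (1) is sometimes an equality and sometimes far from one, which raises the question of what separates the two cases.

There is a simple obstruction. Suppose that $\mathcal H$ consists of $k$ disjoint pairs and all means are 1. The energy is $2/k$, but the expected minimum is of order $1/\sqrt k$, because both elements of one pair must be light. The same happens, for suitable means, in every clutter that has this matching as a minor.

Our main result (Theorem 3) says that for ideal clutters there is essentially no other obstruction: *if an ideal clutter on $n$ elements has no matching with more than $k$ edges as a minor, then (1) is tight up to a factor $O(k\log n)$, whatever the means are.* Examples in section 3 show that this order cannot be improved and that idealness is needed. In section 7 we remove the logarithm for paths, directed or undirected, and for undirected cuts. This characterizes the classes of graphs on which either inequality of [13] is tight up to a constant for all means.

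Earlier general upper bounds on the expected minimum are of a different kind. The bound of Dyer, Frieze and McDiarmid [4] depends on the number of constraints in a linear description. Frankston, Kahn, Narayanan and Park [5] need a random member that is unlikely to contain any prescribed *set* of elements (see also Pham [15]). The energy sees only the probabilities of single elements, and our theorem gives a condition under which this is enough. On the side of lower bounds, Albin, Clemens, Fernando and Poggi-Corradini [2] studied (1) further in the language of modulus. Matching minors were used by Yolov [16] to bound the number of minimal covers in clutters whose members have bounded size. We make no assumption on sizes, and use idealness instead.

The main step of the proof is a structure theorem (Lemma 8). Up to a small error, the nearly minimum covers of an ideal clutter come from a list of $n^{O(k)}$ sets. Given this, we can use random sampling as Karger [9] did for cuts in graphs.

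## 2 Preliminaries: ideal clutters and their minors

A *clutter* $\mathcal H$ on a finite set $V$ is a family of subsets of $V$, called *members*, none of which contains another. We put $n=|V|$. We assume that $\mathcal H$ has a member and that $\emptyset\notin\mathcal H$, although these degenerate cases may occur as minors. Sets are identified with their incidence vectors, and $x(A)=\sum_{i\in A}x_i$.

A *cover* is any set, not necessarily minimal, that meets all members. A *fractional cover* is a vector $y\ge0$ with $y(A)\ge1$ for all members $A$. By a theorem of Lehman [11] (see also [3]), the following two conditions are equivalent:

**(I1)** every $x\ge0$ with $x(B)\ge1$ for all covers $B$ belongs to $D(\mathcal H)$;

**(I2)** every fractional cover dominates a convex combination of covers.

A clutter satisfying them is *ideal*; in [12] this is called the Max-Flow-Min-Cut property. The $s$–$t$ paths of a directed or undirected graph form an ideal clutter, and so do its minimal $s$–$t$ cuts.

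For disjoint $P,Q\subseteq V$, the *minor* obtained by *deleting* $P$ and *contracting* $Q$ consists of the minimal sets of the form $A\setminus Q$, where $A\in\mathcal H$ and $A\cap P=\emptyset$. Let $k(\mathcal H)$ be the largest $k$ such that the members of some minor are $k$ disjoint pairs. Any member with at least two elements yields a minor consisting of one pair. If all members are singletons, we put $k(\mathcal H)=1$. Passing to a minor does not increase $k$.

For the $s$–$t$ paths of an undirected graph, a matching minor is a $K_{2,k}$ minor of the graph, with $s$ and $t$ forming the class of size two. For the $s$–$t$ cuts, it is a graph minor consisting of $k$ doubled edges in series between $s$ and $t$.

Two clutters on disjoint ground sets have a *union* $\mathcal H_1\cup\mathcal H_2$ and a *product* $\mathcal H_1\times\mathcal H_2=\{A_1\cup A_2:\ A_i\in\mathcal H_i\}$. For paths these correspond to parallel and series connection; for cuts it is the other way round. Nondegenerate minors of unions and products are unions and products of minors, and a matching with two or more edges is not a nontrivial product. Hence

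$$k(\mathcal H_1\cup\mathcal H_2)\le k(\mathcal H_1)+k(\mathcal H_2),\qquad k(\mathcal H_1\times\mathcal H_2)\le\max_i k(\mathcal H_i). \tag{2}$$

Adding a new element as a one-element member does not change $k$.

We shall recognize matching minors as follows.

**Lemma 1** *Let $A_1,\dots,A_d$ be members of $\mathcal H$, and let $u_j\ne v_j$ be elements of $A_j$. Suppose that for every choice of $z_j\in\{u_j,v_j\}$ there is a cover $B$ with $B\cap A_j=\{z_j\}$ for all $j$. Then $d\le k(\mathcal H)$.*

**Proof.** If $u_j$ or $v_j$ belonged to $A_l$ for some $l\neq j$, then choosing it as $z_j$ would leave no choice for $z_l$. So the $j$-th pair is disjoint from all other $A_l$. Let $U=\bigcup_jA_j$. A member contained in $U$ must contain one of the pairs, since otherwise we could choose all the $z_j$ outside it and obtain a cover that misses it. Delete $V\setminus U$ and contract the elements of $U$ outside the pairs. The members of this minor are the $d$ pairs. □

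We also need an extension of the Sauer–Shelah lemma, due in this form to Haussler and Long [8].

**Lemma 2** *Let $Z\subseteq\{1,\dots,r\}^m$. If no projection of $Z$ to $k+1$ coordinates contains a product of $k+1$ two-element sets, then*

$$|Z|\le\sum_{i=0}^k\binom mi\binom r2^{i}.$$

Finally, we recall the Chernoff bounds. A binomial or Poisson variable $X$ satisfies $\mathsf P(X\le\lambda/2)\le e^{-\lambda/8}$ if its mean is at least $\lambda$, and $\mathsf P(X\ge2\lambda)\le e^{-\lambda/3}$ if its mean is at most $\lambda$.

## 3 The ratio of the expected minimum to the energy

From now on the $W_i$ are independent and exponential, with means $w_i>0$. Define

$$\rho(\mathcal H)=\sup_{w>0}\frac{\mathsf E\,\mathcal L(\mathcal H,W)}{\mathcal E(\mathcal H,w)}.$$

**Theorem 3** *There is an absolute constant $C$ such that every ideal clutter $\mathcal H$ on $n\ge2$ elements, with $k=k(\mathcal H)$, satisfies*

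$$\sqrt{\pi k/8}\ \le\ \rho(\mathcal H)\ \le\ Ck\log n.$$

The proof occupies sections 4–6. A minor-closed class either contains all matchings or has bounded $k$, so we obtain a dichotomy.

**Corollary 4** *In a minor-closed class of ideal clutters, the largest value of $\rho$ on at most $n$ elements is $\Omega(\sqrt n)$ if the class contains all matchings, and $O(\log n)$ otherwise.*

Before the proof we give two examples. The first shows that the upper bound has the right order, even when $k$ is bounded.

**Example 1 Cuts in directed graphs.** Let $N$ be large and $M=64^{3N}$. Take layers $V_0,\dots,V_N$ of $M$ nodes each. Include each arc from $V_{j-1}$ to $V_j$ independently with probability $64/M$, and call these arcs *level $j$*. With probability tending to 1, the following hold.

- Every level has at most $128M$ arcs.
- Any two sets of at least $M/2$ nodes in consecutive layers are joined by at least $8M$ arcs. (The failure probability is at most $N4^Me^{-2M}$.)
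- There are at most $M$ pairs of distinct, internally disjoint directed paths with the same ends. (Their expected number is at most $N^264^{2N}$.)

Fix such a digraph and remove one arc from each of these pairs. Now any two nodes are joined by at most one directed path. Merge $V_0$ into a node $s$ and $V_N$ into a node $t$, and let $\mathcal H_0$ be the clutter of minimal $s$–$t$ cuts. Every cut contains at least $7M$ arcs of one level, as we see by looking at the first layer in which fewer than half of the nodes are on the side of $s$.

We claim that $k(\mathcal H_0)\le2$. Suppose that three pairs form a minor. Every transversal $T$ of the pairs, together with the deleted arcs, is a cover, and so contains an $s$–$t$ path. This path avoids the contracted arcs, so it meets every pair, and its intersection with the pairs is exactly $T$. Take one such path, and let $x,y,z$ be the arcs of $T$ in their order along it. Replacing $y$ by its partner gives a path that contains $x$ and $z$ but not $y$. This contradicts the uniqueness of paths.

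Now connect $k_0\le M$ copies of the digraph in series. The resulting clutter $\mathcal H$ of cuts is ideal, $k(\mathcal H)\le2k_0$ by (2), and $\log n=O(N)$. Let all means be 1. The constant vector $1/(k_0N)$ is in $D(\mathcal H)$, so the energy is at most $128M/(k_0N)$. With probability at least $1-k_0Ne^{-M/3}$, no level has $2M$ arcs of weight below $1/128$, and then every cut weighs at least $5M/128$. Hence

$$\rho(\mathcal H)=\Omega(k_0N)=\Omega(k(\mathcal H)\log n).$$

**Example 2 A clutter that is not ideal.** Divide $n=\ell^2$ elements into $\ell$ blocks of size $\ell$. Let $\mathcal H$ consist of the minimal sets $A$ with $f(A)\ge\ell^2$, where $f(A)=\sum_js_j^2$ and $s_j$ is the number of elements of $A$ in block $j$.

We have $k(\mathcal H)\le3$. Indeed, suppose that four pairs form a minor with contracted set $Q$, and put $g(T)=f(Q\cup T)-f(Q)$. Then $g(i)\ge1$, $g(T)\ge\sum_{i\in T}g(i)$ and $g(\{u,v\})\le g(u)+g(v)+2$. Form a transversal by taking from each pair an element with the larger value of $g$, and let $h$ be the least of these four values. The transversal has $g\ge4h$, while some pair has $g\le2h+2\le4h$. So the transversal contains a member of the minor, which is impossible.

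Let all means be 1. Averaging the blocks shows that the energy is at most 1. With probability tending to 1, for every block and every integer $s$ with $\sqrt{\ell/2}\le s\le\ell$, fewer than $s/2$ weights in the block are below $s/(4\ell)$. Then any $s$ elements of the block weigh at least $s^2/(8\ell)$. The blocks with $s_j<\sqrt{\ell/2}$ contribute less than $\ell^2/2$ to $f(A)$, so every member weighs at least $\ell/16$. Thus $\rho(\mathcal H)=\Omega(\sqrt n)$.

## 4 Nearly minimum covers

In this section and the next, $\mathcal H$ is ideal, $n\ge2$ and $k=k(\mathcal H)$.

Members $A_1,\dots,A_N$ form a *star* if there are elements $u_j$ and covers $B_0,B_1,\dots,B_N$ such that for all $j$,

$$B_0\cap A_j=\{u_j\},\qquad u_j\notin B_j,\qquad B_j\cap A_l=\{u_l\}\quad(l\ne j).$$

In other words, the cover $B_0$ can be moved off any one $u_j$ without changing it on the other members of the star. The name comes from the star number of Hanneke and Yang [6] in learning theory.

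Put $S_j=B_j\cap A_j$. This set is nonempty and does not contain $u_j$. We have

$$(S_j\cup\{u_j\})\cap A_l=\emptyset\qquad(l\ne j). \tag{3}$$

Indeed, $u_j\in A_l$ would give $u_j=u_l\in B_j$. An element of $S_j\cap A_l$ would be $u_l$, which by the same argument is not in $A_j$.

The star is *simple* if every $S_j$ consists of a single element $v_j$. We treat simple stars first. The step from a cube inside a convex hull to a large shattered set follows an idea used by Abdi, Cornuéjols, Dadush and Dalirrooyfard [1] for cube-ideal set-systems.

**Lemma 5** *A simple star has at most $102k$ members.*

**Proof.** Let $U=\bigcup_jA_j$. For $z\in[0,1/2]^N$, define $y$ to be $1-z_j$ on $u_j$, $z_j$ on $v_j$, 0 on the rest of $U$, and 1 outside $U$.

This is a fractional cover. A member contained in $U$ meets $B_0$, and so contains some $u_j$. If it contains two of these, its weight is at least 1. If it contains only $u_j$, then it contains $v_j$ as well, because it meets $B_j$.

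By (I2), $y$ dominates a convex combination of covers. By (3) we have $y(A_j)=1$. Hence each of these covers meets $A_j$ in exactly one element, namely $u_j$ or $v_j$, and those containing $v_j$ have total coefficient $z_j$.

Let $Z\subseteq\{0,1\}^N$ be the set of patterns of all covers that meet each $A_j$ in $\{u_j\}$ or $\{v_j\}$, where 1 stands for $v_j$. We have shown that the convex hull of $Z$ contains $[0,1/2]^N$. So for every $\xi\in\{-1,1\}^N$ there is a $\zeta\in Z$ with

$$\sum_j\xi_j\Big(\zeta_j-\frac14\Big)\ge\frac N4.$$

For fixed $\zeta$ and random $\xi$, this inequality has probability at most $e^{-N/18}$ by Hoeffding's inequality. Hence $|Z|\ge e^{N/18}$.

On the other hand, if $N\ge k$, then Lemmas 1 and 2 give $|Z|\le(eN/k)^k$. The two bounds are incompatible when $N\ge102k$. □

A general star can be made simple by discarding some of its members and exchanging the rest for others. Put

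$$\sigma=408\,k\,\lceil\log_2n\rceil.$$

**Lemma 6** *Every star has at most $\sigma$ members.*

**Proof.** For a set $P$ of indices, let $U_P=\bigcup_{l\in P}(A_l\setminus\{u_l\})$. The set $A_j\cup U_P$ meets $B_0$ in $\{u_j\}$ and $B_j$ in $S_j$. Therefore every member contained in it contains $u_j$, contains no other $u_l$, and meets $S_j$. Define

$$g_j(P)=\min\{|A\cap S_j|:\ A\in\mathcal H,\ A\subseteq A_j\cup U_P\}.$$

Then $1\le g_j(P)\le n$. This number does not increase as $P$ grows, and it does not depend on whether $j\in P$.

Color the indices independently and uniformly with $L=2\lceil\log_2n\rceil$ colors. Let $P_r$ be the set of indices of color at most $r$. Call an index $j$ of color $r$ *good* if

$$g_j(P_r)>\tfrac12\,g_j(P_{r-1}). \tag{4}$$

The sequence $g_j(P_0),\dots,g_j(P_L)$ is independent of the color of $j$, and (4) fails for at most $\log_2n$ values of $r$. So each index is good with probability at least $1/2$. We can therefore fix a coloring and a color $r$ for which the set $J$ of good indices of color $r$ satisfies $|J|\ge N/(2L)$.

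For $j\in J$, choose a member $A'_j\subseteq A_j\cup U_{P_{r-1}}$ attaining $g_j(P_{r-1})$, and put $T_j=A'_j\cap S_j$. We show that these members form a simple star. We already know that $B_0\cap A'_j=\{u_j\}$.

Let $U'=\bigcup_{l\in J}A'_l$, and fix $j\in J$. Since $j\notin P_{r-1}$, it follows from (3) that $A'_l$ misses $S_j$ for all $l\in J\setminus\{j\}$. Thus $U'\cap S_j=T_j$. Define a vector $y$ to be

- 1 outside $U'$ and on the elements $u_l$ with $l\in J\setminus\{j\}$;
- $1/g_j(P_r)$ on $T_j$;
- 0 elsewhere.

A member that avoids the elements of the first kind lies in $A_j\cup U_{P_r}$. It has at least $g_j(P_r)$ elements in $S_j$, and all of these are in $T_j$. So $y$ is a fractional cover.

By (4) we have $y(T_j)<2$. Hence (I2) provides a cover $B'_j$ inside the support of $y$ with $|B'_j\cap T_j|\le1$. The support of $y$ meets $A'_j$ in $T_j$, and it meets $A'_l$ in $\{u_l\}$ for $l\in J\setminus\{j\}$. So $B'_j$ meets $A'_j$ in a single element different from $u_j$, and meets every other $A'_l$ in $\{u_l\}$.

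Thus the $A'_j$ form a simple star, and Lemma 5 gives $N\le2L\cdot102k=\sigma$. □

Next we show that a nearly minimum cover is almost determined by its intersections with a few random members. Given members $A_1,\dots,A_m$ and a cover $B$, let $I$ be the set of indices $l$ with $|B\cap A_l|=1$. Define the *core* of $B$ as the intersection of all covers $B'$ such that $B'\cap A_l=B\cap A_l$ for every $l\in I$. The core is a subset of $B$. The following is a leave-one-out argument, of the kind used in [7].

**Lemma 7** *Let $B$ be a cover, and let $A_1,\dots,A_{m+1}$ be independent random members with a common distribution. Let $K$ be the core of $B$ with respect to $A_1,\dots,A_m$. Then*

$$\mathsf P\big(|B\cap A_{m+1}|=1,\ K\cap A_{m+1}=\emptyset\big)\le\frac{\sigma}{m+1}.$$

**Proof.** Call an index $j$ *loose* if $B\cap A_j$ is a single element, and this element is outside the core of $B$ with respect to the other $m$ members. The members with loose indices form a star with $B_0=B$, so there are at most $\sigma$ loose indices. By symmetry, all $m+1$ indices are equally likely to be loose. □

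**Lemma 8** *For every $x\in D(\mathcal H)$ and $0<\varepsilon<1$ there is a family $\mathcal K$ of at most $e^{4\sigma/\varepsilon}$ sets such that every cover $B$ contains some $K\in\mathcal K$ with*

$$x(B\setminus K)\le2\,(x(B)-1)+\varepsilon. \tag{5}$$

**Proof.** Choose a random member $A$ with $\mathsf P(i\in A)\le x_i$ for all $i$. A *sample* consists of $m=\lceil2\sigma/\varepsilon\rceil$ independent copies of $A$.

Fix a cover $B$ and put $\delta=x(B)-1$. Since $|A\cap B|\ge1$ and $\mathsf E|A\cap B|\le1+\delta$, we have $\mathsf P(|A\cap B|=1)\ge1-\delta$. Let $K$ be the core of $B$ with respect to a sample independent of $A$. Let $\beta$ be the conditional probability, given the sample, that $|A\cap B|=1$ and $A\cap K=\emptyset$. Then $x(K)\ge1-\delta-\beta$, and so

$$x(B\setminus K)\le2\delta+\beta.$$

By Lemma 7, $\mathsf E\beta\le\varepsilon/2$. So (5) holds with probability at least $1/2$.

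There are at most $2^n$ covers. Hence we can fix $n+1$ samples so that every cover satisfies (5) for at least one of them. Let $\mathcal K$ consist of all cores with respect to these samples.

It remains to count. For a fixed sample, a core is determined by the set $I$ and the sequence of single elements $(B\cap A_l)_{l\in I}$. There are $2^m$ choices for $I$. For each of them, Lemmas 1 and 2 bound the number of sequences by $2^mn^{2k}$. Therefore

$$|\mathcal K|\le(n+1)\,4^m\,n^{2k}\le e^{4\sigma/\varepsilon}.\qquad□$$

## 5 A probabilistic lemma

For a fixed vector $q$, the expected cost $\mathsf E(W^{\mathsf T}q)$ is linear in $q$. We show that a quarter of $q$ can be exchanged for a vector supported on light elements, whose expected cost is quadratic in $q$.

**Lemma 9** *Let $p,q\ge0$ satisfy $p+q\in D(\mathcal H)$, and let $0<\varepsilon\le1/4$. There is a random vector $p'\ge0$, defined jointly with $W$, such that almost surely*

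$$(1+\varepsilon)\,p+p'+\tfrac34\,q\in D(\mathcal H),$$

*and*

$$\mathsf E(W^{\mathsf T}p')\le\frac{1024\,\sigma}{\varepsilon^2}\sum_iw_iq_i^2.$$

**Proof.** Realize the $W_i$ as the first points of independent Poisson processes of rates $1/w_i$. Let $X_t(i)$ be the number of points of the $i$-th process in $[0,tw_iq_i]$. For any set $K$, the sum $X_t(K)=\sum_{i\in K}X_t(i)$ is Poisson with mean $tq(K)$.

Apply Lemma 8 to $x=p+q$, with $\varepsilon/2$ in place of $\varepsilon$. This gives a family $\mathcal K$ of at most $e^{8\sigma/\varepsilon}$ sets. Put $t_0=256\sigma/\varepsilon^2$, and let $T$ be the least positive integer multiple of $t_0$ such that

$$X_T(K)\ge\tfrac12\,Tq(K)\qquad\text{for all }K\in\mathcal K\text{ with }q(K)\ge\varepsilon/2. \tag{6}$$

The probability that this condition fails at time $jt_0$ is at most

$$e^{8\sigma/\varepsilon}\,e^{-jt_0\varepsilon/16}=e^{(8-16j)\sigma/\varepsilon}\le2^{-j}.$$

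Hence $\mathsf ET\le2t_0$. Define $p'_i=2X_T(i)/T$.

If $p'_i>0$, then $W_i\le Tw_iq_i$. So in every case $W_ip'_i\le2w_iq_iX_T(i)$. Since $T$ is a stopping time, Wald's identity gives

$$\mathsf E(W^{\mathsf T}p')\le2\,(\mathsf ET)\sum_iw_iq_i^2\le4t_0\sum_iw_iq_i^2,$$

which is the required bound.

To prove the first assertion we use (I1). Let $B$ be a cover. We may assume that $(1+\varepsilon)p(B)+\frac34q(B)<1$, and then

$$0\le x(B)-1<\tfrac14q(B)-\varepsilon p(B).$$

In particular $p(B)<q(B)/(4\varepsilon)$. Together with $p(B)+q(B)\ge1$ and $\varepsilon\le1/4$, this gives $q(B)>2\varepsilon$. The set $K\subseteq B$ supplied by Lemma 8 satisfies

$$q(B\setminus K)\le x(B\setminus K)\le\tfrac12q(B)+\tfrac12\varepsilon\le\tfrac34q(B).$$

So $q(K)\ge q(B)/4\ge\varepsilon/2$, and (6) yields $p'(B)\ge q(K)\ge q(B)/4$. The new vector therefore has weight at least $p(B)+q(B)\ge1$ on $B$. □

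## 6 Proof of Theorem 3

### 6.1 The lower bound

If all members are singletons, then $\rho=1$. Otherwise fix a minor consisting of $k$ pairs. Give mean 1 to the elements of the pairs, mean $1/\eta$ to the deleted elements, and mean $\eta$ to all others.

Each pair extends to a member by adding contracted elements. The average of these $k$ members shows that the energy is at most $2/k+\eta n$.

Every member contains a pair or a deleted element. The weight of a pair exceeds $u$ with probability $(1+u)e^{-u}\ge e^{-u^2/2}$. Hence

$$\liminf_{\eta\to0}\mathsf E\,\mathcal L(\mathcal H,W)\ge\int_0^\infty e^{-ku^2/2}\,du=\sqrt{\frac{\pi}{2k}}.$$

Dividing by $2/k$ proves the bound. This part does not use idealness. □

### 6.2 The upper bound

Let $a\in D(\mathcal H)$ attain the energy $\mathcal E=\mathcal E(\mathcal H,w)$. For $r\ge1$, put $\lambda_r=1/(r(r+1))$ and $\varepsilon_r=\lambda_r/2$. Let $W^1,W^2,\dots$ be independent vectors of independent exponential variables, where $W^r$ has mean $w/\lambda_r$. Since $\sum_r\lambda_r=1$, we may assume that $W_i=\min_rW^r_i$.

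We construct random vectors $p^r\ge0$ such that

$$p^r+(3/4)^ra\in D(\mathcal H),$$

starting with $p^0=0$. Given the first $r-1$ steps, apply Lemma 9 with the weights $W^r$ and with $p=p^{r-1}$, $q=(3/4)^{r-1}a$, $\varepsilon=\varepsilon_r$. Put $p^r=(1+\varepsilon_r)p^{r-1}+p'$. Since $W\le W^r$, we get

$$\mathsf E(W^{\mathsf T}p^r)\le(1+\varepsilon_r)\,\mathsf E(W^{\mathsf T}p^{r-1})+\frac{4096\,\sigma}{\lambda_r^3}\Big(\frac9{16}\Big)^{r-1}\mathcal E.$$

We have $\prod_r(1+\varepsilon_r)<2$, and the series $\sum_r\lambda_r^{-3}(9/16)^{r-1}$ converges. So $\mathsf E(W^{\mathsf T}p^r)\le C'\sigma\mathcal E$ for all $r$, with an absolute constant $C'$. Finally,

$$\mathsf E\,\mathcal L(\mathcal H,W)\le\mathsf E(W^{\mathsf T}p^r)+(3/4)^r\,w^{\mathsf T}a,$$

and we let $r\to\infty$. □

## 7 Shortest paths and maximum flows

Theorem 3 applies to all the ideal clutters mentioned in the introduction. For the two problems considered in [13] we can say more. For paths, the energy is the effective resistance if the graph is undirected, and the congestion delay time of [12] if it is directed.

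**Theorem 10** *Let $\mathcal H$ be the clutter of $s$–$t$ paths in a directed or undirected graph, and let $k=k(\mathcal H)$. Then for all means,*

$$\mathsf E\,\mathcal L(\mathcal H,W)\le2k\,\mathcal E(\mathcal H,w).$$

*For every $k$, the factor $2k$ is best possible.*

**Proof.** Write $F(G)$ for the expected distance and $R(G)$ for the energy in the graph $G$. Both are 0 if $s=t$. We prove by induction on the number of nodes that $F(G)\le2kR(G)$ whenever the path clutter has no matching minor with more than $k$ edges.

Discard loops, and let $E_s$ be the set of edges leaving $s$. For $e=sv\in E_s$, let $G/e$ be obtained by merging $v$ into $s$. Its path clutter is the minor of $\mathcal H$ obtained by contracting $e$.

Every $s$–$t$ path has exactly one edge in $E_s$. Subtract $\min_{e\in E_s}W_e$ from the lengths of all these edges. Since the exponential distribution has no memory, we obtain

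$$F(G)=\frac1c\Big(1+\sum_{e\in E_s}\frac{F(G/e)}{w_e}\Big),\qquad c=\sum_{e\in E_s}\frac1{w_e}.$$

By the induction hypothesis, it is enough to show that

$$\sum_{e\in E_s}\frac{R(G)-R(G/e)}{w_e}\ge\frac1{2k}. \tag{7}$$

The vector $a$ attaining the energy is a convex combination of paths, so $a_i=\mathsf P(i\in P)$ for a random path $P$. Put $\ell_i=w_ia_i$. By first-order optimality, $a$ minimizes $\ell^{\mathsf T}x$ over $D(\mathcal H)$. Hence $P$ is always an $\ell$-shortest path.

Let $e=sv\in E_s$. We claim that

$$R(G)-R(G/e)\ge w_ea_e\,\mathsf P(v\in P). \tag{8}$$

This is clear if $a_e=0$. Otherwise $e$ begins a shortest path, so every $s$–$v$ path has $\ell$-length at least $\ell_e$. Let $y_i$ be the probability that $P$ visits $v$ and uses the edge $i$ on its way there. Removing this initial segment from $P$ shows that $a-y$ is feasible for $G/e$. Since $0\le y\le a$,

$$R(G/e)\le\sum_iw_ia_i(a_i-y_i)=R(G)-\ell^{\mathsf T}y\le R(G)-\ell_e\,\mathsf P(v\in P).$$

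This proves (8).

Let $v(P)$ denote the node following $s$ on $P$, and let $P'$ be an independent copy of $P$. By (8), the left side of (7) is at least $\gamma=\mathsf P(v(P)\in P')$.

Call two paths $P_1,P_2$ *related* if $v(P_1)\in P_2$ or $v(P_2)\in P_1$. Suppose that $P_1,\dots,P_d$ are pairwise unrelated, where $d\ge2$. In their union, each $v(P_j)$ differs from $t$ and is incident only with the first two edges of $P_j$. Deleting all edges outside the union and contracting the rest, except for these $d$ pairs, gives a matching minor of $\mathcal H$. So $d\le k$.

The Motzkin–Straus theorem [14] says that in a graph with no independent set of size $k+1$, two independent, identically distributed nodes are equal or adjacent with probability at least $1/k$. Thus $P$ and $P'$ are related with probability at least $1/k$. Hence $2\gamma\ge1/k$, which proves (7). Sharpness is shown in the next example. □

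**Example 3 The factor $2k$.** We first construct series-parallel networks with $k=1$, resistance $1/j$, and expected distance arbitrarily close to $F_j$, where

$$F_1=1,\qquad F_{j+1}=1-e^{-F_j}.$$

For $j=1$ take a single edge of mean 1. Given a network for $j$, connect $m$ copies in series and divide all means by $m$. The resistance is unchanged, and for large $m$ the distance is concentrated around its expectation. Then add an $s$–$t$ edge of mean 1. By (2) and the remark following it, these operations preserve $k=1$.

Since $F_j\to0$ and $1/F_{j+1}-1/F_j\to1/2$, we have $jF_j\to2$. Now make the distance concentrated once more, and connect $k$ copies in parallel. This hardly changes the expected distance, divides the resistance by $k$, and produces a clutter whose largest matching minor has $k$ edges. So the ratio can be arbitrarily close to $2k$.

Consider the cuts separating the root of a tree from its leaves. This clutter is built by taking products and adding singletons, so it is the path clutter of a series-parallel network and has $k=1$. Thus Theorem 10 contains the tree bound of [13]: for these cuts, the expected minimum is at most twice the energy. We use this to treat cuts in all undirected graphs, where $\mathcal L$ is the value of a maximum flow and $\mathcal E$ is the effective conductance. The graph will be sliced twice by distance, in the spirit of Klein, Plotkin and Rao [10].

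**Theorem 11** *Let $\mathcal H$ be the clutter of minimal $s$–$t$ cuts in an undirected graph, and let $k=k(\mathcal H)$. Then for all means,*

$$\mathsf E\,\mathcal L(\mathcal H,W)\le128k\,\mathcal E(\mathcal H,w).$$

**Proof.** We may assume that the graph is connected. Let $m=2k$. Take the vector attaining the energy and increase its entries slightly and generically. Regard the resulting vector $a>0$ as a system of edge lengths, and let $\varphi$ be the distance from $s$, defined also at interior points of edges. Then $\varphi(t)>1$, and no node other than $s$ has $\varphi$ equal to a multiple of $1/m$. It suffices to prove the bound with $R=\sum_iw_ia_i^2$ in place of the energy.

We may subdivide edges freely. If an edge of length $\alpha$ and mean $\omega$ is divided into pieces of lengths $\alpha_j$, give these pieces the means $\omega\alpha/\alpha_j$. This changes neither $R$ nor the distribution of the minimum cut. It does not change $k$ either. Indeed, two pieces of an edge are interchangeable and lie in no common member, so they cannot both occur in a matching minor; and deleting or contracting one of them leaves a minor of the clutter before the subdivision.

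*First slicing.* Subdivide at all points with $\varphi\in\{1/m,2/m,\dots,1\}$. For $1\le j\le m$, let $G_j$ consist of the edges on which $(j-1)/m\le\varphi\le j/m$. Let $F_j$ be the forest formed by the bridges of $G_j$. The remaining edges of $G_j$ form 2-edge-connected components, which we call *clusters*. All clusters are node-disjoint, since a node common to two of the $G_j$ has degree 1 in each.

*Second slicing.* Root every tree of $F_j$ arbitrarily. Put $h=1/(4m)$, and subdivide at all points whose depth, measured with the lengths $a$, is a multiple of $h$. For each node $v$ of depth $rh$, where $r=0,1,\dots$, consider the tree formed by the downward paths from $v$ to depth $(r+1)h$. These trees are edge-disjoint. In each of them take a cut of minimum weight between the root and the leaves, and let $C_j$ be the union of these cuts. On each tree the vector $a/h$ is feasible for the energy, so the tree bound gives

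$$\sum_j\mathsf E\,W(C_j)\le\frac{2R}{h^2}=32m^2R. \tag{9}$$

A path of length at least $4h$ in $F_j$ contains a downward path of length at least $2h$, and hence a root-to-leaf path of one of our trees. So $C_j$ meets every path of length at least $1/m$ in $F_j$.

We claim that $x=\frac1k\sum_jC_j$ gives every $s$–$t$ path $P$ weight at least 1. Since $x$ vanishes on the clusters, we may assume that the intersection of $P$ with each cluster is empty or a subpath. (Shrink the clusters, shorten the resulting walk to a path, and expand the clusters again.)

Suppose that $P$ uses edges of $d$ clusters. The union of $P$ and these clusters is a series connection of single edges and $d$ graphs that are 2-edge-connected and have distinct terminals. Its cut clutter is a minor of $\mathcal H$, and is the union of the cut clutters of the parts. Each cluster contributes a member with at least two elements, and hence a pair as a minor. So $d\le k$.

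Consequently there are at least $m-k=k$ indices $j$ for which $P$ uses no cluster edge of $G_j$. For each such $j$, a subpath of $P$ crosses $G_j$ inside $F_j$. This subpath has length at least $1/m$, so it meets $C_j$. The claim follows.

By (I1), we have $x\in D(\mathcal H)$. Now (9) gives

$$\mathsf E\,\mathcal L(\mathcal H,W)\le\frac{32m^2R}{k}=128kR.\qquad□$$

The planar duals of the networks in Example 3 show that the linear dependence on $k$ is necessary here too. Combining Theorems 10 and 11 with the lower bound in Theorem 3, we obtain the following.

**Corollary 12** *Let $\mathcal G$ be any class of connected undirected graphs with terminals $s\ne t$, whose edges carry independent exponential weights.*

*(a) The expected distance is within a constant factor of the effective resistance, uniformly over $\mathcal G$ and all means, if and only if there is a $k$ such that no graph in $\mathcal G$ has a $K_{2,k}$ minor with $s$ and $t$ as the class of size two.*

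*(b) The expected maximum flow is within a constant factor of the effective conductance, uniformly over $\mathcal G$ and all means, if and only if there is a $k$ such that no graph in $\mathcal G$ has a minor consisting of $k$ doubled edges in series between $s$ and $t$.*

## 8 Concluding remarks

A variable that is uniform on $[0,w_i]$ is stochastically smaller than an exponential variable of mean $w_i$. So all our upper bounds hold for independent uniform weights as well. The lower bound of [12] applies to these with the means $w_i/2$.

The ratio $\rho(\mathcal H)$ concerns the worst choice of means. For particular means the energy may be accurate even when $k$ is large, as it is in the assignment problem with equal means. Also, Theorem 3 leaves a gap between $\sqrt k$ and $k\log n$ for an individual clutter. It would be interesting to find a finer parameter that determines $\rho(\mathcal H)$ up to a constant.

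Undirected paths and cuts both form binary clutters, in which every member meets every minimal cover in an odd number of elements. We do not know whether $\rho(\mathcal H)$ is bounded by a function of $k(\mathcal H)$ for all ideal binary clutters, in particular for $T$-joins and $T$-cuts. Nor do we know whether the constant 128 in Theorem 11 can be replaced by 2. By duality and Theorem 10, it can if the graph is planar with $s$ and $t$ on a common face.
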